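# Approximation Thresholds for Maximum Flow Problems with a Separable Concave Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of sending a maximum integral flow from any number $k$ of factories through a capacitated network, when production and transportation are paid from one budget. Transportation costs are linear and nonnegative. The production cost of each factory is concave, nondecreasing, zero at the origin, and given by a value oracle. When these costs are rescaled copies of a fixed nonlinear function $f$, a parametric algorithm attains an explicit approximation ratio $\rho(f)$ in polynomial time, and every larger constant ratio is NP-hard to attain. For $f(t)=t^\alpha$, $0<\alpha<1$, this threshold is $1-(1-\alpha)^{1/\alpha}$, which is $3/4$ for square roots. We also determine the threshold for minimizing the total cost at a fixed flow value; it is $1/\alpha$ for $t^\alpha$. For nonseparable concave costs, the best ratio of a deterministic polynomial-time oracle algorithm is only $\Theta((\log k)/k)$.

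**Key words:** Global optimization, reverse convex constraint, maximum flow, production-transportation problem, approximation threshold, parametric approach.

## 1. Introduction

This paper determines how closely one can approach, in polynomial time, the maximum flow that a budget can buy under separable economies of scale.

Suppose that $k$ factories ship a commodity to a demand node through a directed network with arc capacities. Factory $i$ produces $y_i$ units at a concave cost $f_i(y_i)$, and each arc charges a fixed price per unit. We wish to deliver as much as possible without the total cost exceeding a budget. Kuno [12] solved this reverse convex program in polynomial time for $k=1$ and in pseudo-polynomial time for $k=2$. Its companion is the production-transportation problem, in which the flow value is fixed and the cost is minimized. Polynomial algorithms for such problems, as in Tuy *et al.* [17], also keep the number of factories fixed. When $k$ is part of the input, both problems contain set covering problems, and the natural question is what can still be guaranteed.

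The answer depends on a single quantity, the integral of the *average* cost $f(t)/t$. For a nonlinear $f$, let $\theta$ be the least number such that

$$
\int_{\theta\tau}^{\tau}\frac{f(t)}{t}\,dt\le f(\tau)\qquad\text{for all }\tau>0 .
$$

If every $f_i$ is a rescaled copy of $f$, then the fraction $1-\theta$ of the optimal flow can be delivered within the budget by a polynomial-time algorithm. No larger constant fraction can, unless P = NP. For the square-root costs of Kuno's numerical example, the fraction is $3/4$.

The closest earlier results concern covering problems. With pure set-up costs and free transportation, the ratio $1-1/e$ follows from [10, 15] and is optimal [5]. Cohen and Katzir [4] obtain $1-1/e-\varepsilon$ for uncapacitated coverage with assignment costs in the budget. Cardinal and Dumeunier [2, Theorem 8] bound the greedy algorithm for set cover with a common concave cost by $\max_\tau f(\tau)^{-1}\sum_{j\le\tau}f(j)/j$. This is the discrete form of our bound for the fixed-flow problem, in a model without capacities or transportation costs. Tight lower bounds are given for entropy in [3] and for maximizing convex powers in [2]. The threshold recently attained for metric facility location [9] relies on the triangle inequality and on the absence of capacities. We assume neither. To our knowledge, no threshold depending on the production function was known for the budget problem.

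Several of our tools are borrowed. We approximate concave functions by lines as in [13], decompose the difference of two flows as in [11], and enumerate the largest factories as in [10, 15]. The algorithm of Section 3 is the greedy augmentation of [8, 14], and a potential with a moving weight is also used in [7]. The lower bound uses the set systems of Feige, Lovász and Tetali [6], as do [2, 3]. We add two ideas. First, at weight $\lambda$ we compare with an optimal plan *shrunk by the factor $\lambda$*, which brings in the shape of $f$. Second, we tie $\lambda$ to the amount not yet shipped, which lets us meet a hard budget with no loss in the ratio.

Section 2 formulates the problems and proves an exchange inequality. Sections 3 and 4 apply it to the fixed-flow problem and the budget problem. Section 5 proves the matching lower bounds and states the main result, Theorem 5.3. Section 6 shows that separability, which is not needed in [12], cannot be dropped when $k$ is unrestricted.

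## 2. Parametrization of the Problem

### 2.1. Formulation

Let $G=(V,E)$ have $n$ nodes and $m$ arcs. Nodes $1,\dots,k$ are factories, and node $n>k$ is the demand node. Arc $e$ has a cost $c_e\ge0$ and an integral capacity $u_e\ge 0$. We put $U=\max_e u_e$ and assume $U\ge1$.

A *production function* is a concave nondecreasing function $f:\mathbf R_+\to\mathbf R_+$ with $f(0)=0$. A jump at the origin, that is, a set-up cost, is allowed. Each factory $i$ has a production function $f_i$. As in [12], running time counts arithmetic operations on reals and evaluations of the $f_i$.

For $y\in\mathbf Z_+^k$ write $|y|=\sum_i y_i$. Let $D(y)$ be the set of flows $0\le x\le u$ with supply $y_i$ at factory $i$, demand $|y|$ at node $n$, and conservation elsewhere. Given a budget $b\ge0$, our problem is

$$
(\mathrm P)\quad\left|\begin{array}{ll}
\text{maximize}&|y|\\
\text{subject to}&x\in D(y),\quad y\in\mathbf Z_+^k,\\
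&\sum_{i=1}^k f_i(y_i)+\sum_{e\in E}c_ex_e\le b .
\end{array}\right.
$$

We call $y$ a *plan* if $D(y)\ne\emptyset$, and define

$$
g(y)=\min\Big\{\sum_e c_ex_e\ \Big|\ x\in D(y)\Big\},\qquad h(y)=g(y)+\sum_i f_i(y_i).
$$

Both are $+\infty$ if $y$ is not a plan. For a plan, a minimum cost flow algorithm gives an integral $x$ attaining $g(y)$. Thus (P) asks for a plan maximizing $|y|$ subject to $h(y)\le b$. We denote its optimal value by $v^*$; clearly $v^*\le mU$. The companion problem, for an integer $v\ge1$, is

$$
(\mathrm Q(v))\quad\left|\begin{array}{ll}
\text{minimize}&h(y)\\
\text{subject to}&|y|=v,\quad y\in\mathbf Z_+^k .
\end{array}\right.
$$

Production capacities and customers with individual demands can be represented by arcs. Hence $(\mathrm Q(v))$ includes the separable production-transportation problem.

We use two elementary facts throughout. The function $g$ is nondecreasing, since we can delete paths from a flow and $c\ge0$. For a production function $f$, the average cost $f(t)/t$ is nonincreasing, and therefore $f$ is subadditive.

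For $\theta\in[0,1]$, let $\gamma_f(\theta)$ be the least $\gamma\in[0,+\infty]$ such that

$$
\int_\theta^1\frac{f(\lambda\tau)}{\lambda}\,d\lambda=\int_{\theta\tau}^{\tau}\frac{f(t)}{t}\,dt\le\gamma f(\tau)\qquad\text{for all }\tau>0. \tag{2.1}
$$

A *rescaled copy* of $f$ is a function $t\mapsto\sigma' f(\sigma t)$ with $\sigma,\sigma'>0$. It has the same $\gamma_f$.

**Lemma 2.1.** *The set $\{\theta\in[0,1]\mid\gamma_f(\theta)\le1\}$ is an interval $[\theta_f,1]$ with $\theta_f\le1/e$. If $f$ is not linear, then $\theta_f>0$.*

Proof: The integral in (2.1) is nonincreasing in $\theta$, right-continuous by monotone convergence, and at most $f(\tau)\ln(1/\theta)$. This gives the first assertion. On $(0,\tau]$ we have $f(t)/t\ge f(\tau)/\tau$. Hence $\gamma_f(0)\le1$ forces $f(t)/t$ to be constant. □

We define

$$
\rho(f)=1-\theta_f . \tag{2.2}
$$

### 2.2. Linearization of the production costs

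Fix an integer $Y\ge1$ and a number $\varepsilon\in[0,1]$. Let $j_0=0$ and $j_{l+1}=\lfloor(1+\varepsilon)(j_l+1)\rfloor$. Let $L=L(Y,\varepsilon)$ be the set of pairs $a=(i,j)$ in which $i$ is a factory and $j\le Y$ is a term of this sequence. Then $|L|=k(Y+1)$ if $\varepsilon=0$, and $|L|=O(k\varepsilon^{-1}\log(Y+1))$ otherwise.

To $a=(i,j)$ we associate the line

$$
\ell_a(t)=\varphi_a+\pi_at
$$

that agrees with $f_i$ at $j$ and $j+1$. It represents a way of running factory $i$ with set-up cost $\varphi_a$ and unit cost $\pi_a$. Note that $\varphi_{(i,0)}=0$.

**Lemma 2.2.**

(i) *For $a=(i,j)\in L$, we have $\varphi_a,\pi_a\ge0$ and $\ell_a(t)\ge f_i(t)$ for all $t\in\mathbf Z_+$.*

(ii) *For each factory $i$ and each real $t\in[0,Y]$, some $a=(i,j)\in L$ satisfies $\ell_a(t)\le(1+\varepsilon)f_i(t)$.*

Proof: By concavity, $\ell_a\le f_i$ on $[j,j+1]$, and $\ell_a\ge f_i$ outside $(j,j+1)$. Together with monotonicity and $f_i(0)=0$, this gives (i).

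For (ii), take the largest term $j\le t$. We are done if $t\le j+1$. Otherwise $j+1<t<(1+\varepsilon)(j+1)$, and $\varphi_a\ge0$ gives

$$
\ell_a(t)\le\frac{t}{j+1}f_i(j+1)\le(1+\varepsilon)f_i(t).\qquad\square
$$

Now fix a plan $w$, which represents production already decided. For $A\subseteq L$ and $v\in\mathbf Z_+$, consider the following minimum cost flow problem. Factory $i$ has supply $w_i$, and node $n$ has demand $|w|$. We add to $G$

- a node $s$;
- an uncapacitated arc $(s,i)$ of cost $\pi_a$ for each $a=(i,j)\in A$;
- a *return arc* $(n,s)$ of cost zero, which must carry exactly $v$ units.

Let $C(A,v)$ be the optimal value minus $g(w)$, or $+\infty$ if the problem is infeasible. Then $C(A,0)=0$ and $C(A,v)\ge0$.

When $C(A,v)$ is finite, take an integral optimal flow. Let $y(A,v)$ be the plan whose $i$th component is $w_i$ plus the total flow on the arcs $(s,i)$. We write $\varphi(A)=\sum_{a\in A}\varphi_a$ and $A+a=A\cup\{a\}$.

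**Lemma 2.3.** *The plan $y=y(A,v)$ satisfies $|y|=|w|+v$ and*

$$
h(y)\le h(w)+\varphi(A)+C(A,v).
$$

Proof: Let $z_a$ be the flow on the arc of $a$, so that $\sum_a z_a=v$. By subadditivity and Lemma 2.2(i),

$$
\sum_if_i(y_i)\le\sum_if_i(w_i)+\sum_{a\in A}(\varphi_a+\pi_az_a).
$$

The restriction of the flow to $E$ belongs to $D(y)$, so $g(y)+\sum_a\pi_az_a\le C(A,v)+g(w)$. Add the two inequalities. □

### 2.3. An exchange inequality

Both algorithms discount all unit costs by a parameter $\lambda$, which rises towards 1. They control the potential

$$
\Phi=\varphi(A)+\lambda C(A,v). \tag{2.3}
$$

A move adds one line $a$ and raises the flow value by an integer $\delta\ge0$. Given $A$, $v$ and $\lambda$, we price it at

$$
\Delta(a,\delta)=\varphi_a+\lambda\,[\,C(A+a,v+\delta)-C(A,v)\,]. \tag{2.4}
$$

For the analysis, let $d\in\mathbf Z_+^k$ be any vector such that $|d|=Y$ and $w+d$ is a plan. For $0<\lambda\le 1$, put

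$$
B(\lambda)=g(w+d)-g(w)+(1+\varepsilon)\sum_i\frac{f_i(\lambda d_i)}{\lambda}. \tag{2.5}
$$

The function $B$ is nonnegative and nonincreasing, while $\lambda B(\lambda)$ is nondecreasing.

**Lemma 2.4.** *Let $v\le Y$, $C(A,v)<\infty$ and $0<\lambda\le1$. There are $a_1,\dots,a_k\in L$ and integers $0\le\delta_i\le d_i$ such that*

$$
\sum_i\delta_i=Y-v,\qquad\sum_i\Delta(a_i,\delta_i)\le\lambda\,[\,B(\lambda)-C(A,v)\,]. \tag{2.6}
$$

Proof: By Lemma 2.2(ii), each factory $i$ has a line $a_i$ with

$$
\varphi_{a_i}+\lambda\pi_{a_i}d_i\le(1+\varepsilon)f_i(\lambda d_i). \tag{2.7}
$$

Add to the network of $C(A,v)$ a new arc $e_i=(s,i)$ of cost $\pi_{a_i}$, even if $a_i\in A$. Let $x$ be an integral optimal flow for $C(A,v)$, with zero on each $e_i$. Let $x'$ consist of an integral flow on $E$ attaining $g(w+d)$, together with $d_i$ units on $e_i$, zero on the arcs of $A$, and $Y$ units on the return arc.

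The difference $x'-x$ is an integral circulation. It is therefore a sum of unit flows around simple cycles, each traversing an arc forward only if $x'>x$ there, and backward only if $x'<x$ there [1]. Adding any subfamily of these cycles to $x$ gives a flow lying between $x$ and $x'$ on every arc.

A cycle avoiding $s$ has nonnegative cost, because $x$ is optimal. A cycle through $s$ must leave $s$ by some $e_i$, because $x'-x$ is nonpositive on the arcs of $A$ and nonnegative on the return arc. Exactly $d_i$ cycles leave by $e_i$. Let $W_i$ be their total cost, and let $\delta_i$ be the number of them that use the return arc. Then $0\le\delta_i\le d_i$ and $\sum_i\delta_i=Y-v$.

Add these $d_i$ cycles to $x$, and identify $e_i$ with the arc of $a_i$. The result is feasible for $C(A+a_i,v+\delta_i)$. Hence

$$
\begin{aligned}
\sum_i[\,C(A+a_i,v+\delta_i)-C(A,v)\,]&\le\sum_iW_i\le\operatorname{cost}(x')-\operatorname{cost}(x)\\
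&=g(w+d)+\sum_i\pi_{a_i}d_i-g(w)-C(A,v).
\end{aligned}
$$

Multiply by $\lambda$, add $\sum_i\varphi_{a_i}$, and apply (2.7). □

## 3. The Problem with a Fixed Flow Value

For $(\mathrm Q(v))$ we need only moves with $\delta=0$. We raise $\lambda$ from 0 to 1, and add a line as soon as its discounted saving covers its set-up cost. Let $0<\varepsilon\le1$.

**Algorithm A.**

*Step 0.* Let $w=0$, $Y=v$, $L=L(v,\varepsilon)$, $A=\{a\in L\mid\varphi_a=0\}$ and $\lambda=0$. If $C(A,v)=\infty$, report that $(\mathrm Q(v))$ is infeasible and stop.

*Step 1.* For each $a\in L$ with $C(A+a,v)<C(A,v)$, compute
$$\lambda_a=\varphi_a/[\,C(A,v)-C(A+a,v)\,].$$
If there is no $a$ with $\lambda_a<1$, output $y(A,v)$ and stop.

*Step 2.* Choose $a$ with the least $\lambda_a$. Let $\lambda=\max\{\lambda,\lambda_a\}$, add $a$ to $A$, and return to Step 1. □

**Theorem 3.1.** *Algorithm A solves $O(k^2\varepsilon^{-2}\log^2(v+1))$ minimum cost flow problems. If $(\mathrm Q(v))$ is feasible, the output $y$ has $|y|=v$ and satisfies*

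$$
h(y)\le g(d)+(1+\varepsilon)\sum_i\int_0^{d_i}\frac{f_i(t)}{t}\,dt \tag{3.1}
$$

*for every plan $d$ with $|d|=v$.*

Proof: The initial set $A$ contains a line of every factory, so the test in Step 0 is correct. At most $|L|$ lines are added, and each execution of Step 1 solves $O(|L|)$ flow problems.

Think of $\lambda$ as moving continuously to each new value, and finally to 1. The potential $\Phi$ starts at zero. It does not increase when a line $a$ is added, since then $\lambda\ge\lambda_a$. While $\lambda$ moves, we have $\Delta(a,0)\ge0$ for all $a\in L$. In Lemma 2.4 all $\delta_i$ vanish, because $Y=v$. It follows that

$$
\frac{d\Phi}{d\lambda}=C(A,v)\le B(\lambda).
$$

At the end, therefore, $\varphi(A)+C(A,v)\le\int_0^1B(\lambda)\,d\lambda$. Lemma 2.3 gives (3.1). □

The integrals in (3.1) diverge when there are set-up costs. However, the algorithm reads $f_i$ only at integers, so we may replace $f_i$ by its piecewise linear interpolant. For $d_i\ge1$, the $i$th integral is then at most $(1+\ln d_i)f_i(d_i)$.

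## 4. The Problem with a Budget

Fix $\theta\in(0,1)$, and let $\varepsilon=0$ throughout this section. We will show that giving up a fraction $\theta$ of the flow removes the part $\int_0^\theta B$ from the cost bound.

### 4.1. Raising the flow value with the parameter

The following procedure receives a plan $w$ and positive integers $Y$ and $\mu$. These are guesses for the total remaining production and for the largest part of it made by one factory. The procedure keeps $\lambda(Y-v)$ constant.

**Procedure B$(w,Y,\mu)$.**

0° Let $L=L(Y,0)$, $A=\emptyset$, $v=0$ and $R=\theta Y+2(1-\theta)\mu/\theta$.

1° Let $\lambda=R/(Y-v)$. If $Y-v<R+\mu$, yield $y(A,v)$ and stop.

2° While some $a\in L$ has $\Delta(a,0)<0$, add such an $a$ to $A$.

3° Choose $a\in L$ and $\delta\in\{1,\dots,\mu\}$ minimizing $\Delta(a,\delta)/\delta$. If the minimum is $+\infty$, yield $y(A,v)$ and stop. Otherwise add $a$ to $A$, increase $v$ by $\delta$, and return to 1°. □

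Each addition in 2° is of a new line, and 3° is executed at most $Y$ times. Thus the procedure stops after solving $O(k^2Y^2\mu)$ minimum cost flow problems, whether or not the guesses are right.

**Lemma 4.1.** *Suppose that $d\in\mathbf Z_+^k$ satisfies $|d|=Y$ and $\max_i d_i\le\mu$, and that $w+d$ is a plan. Then the plan $y$ yielded by Procedure B satisfies*

$$
|y|>|w|+(1-\theta)Y-\frac{2-\theta}{\theta}\,\mu, \tag{4.1}
$$

$$
h(y)\le h(w)+\int_\theta^1B(\lambda)\,d\lambda . \tag{4.2}
$$

Proof: Consider an execution of 3°, and put $r=Y-v$ and $C=C(A,v)$. After 2°, the terms of (2.6) with $\delta_i=0$ are nonnegative. The other terms correspond to moves allowed in 3°, and their $\delta_i$ sum to $r>0$. Hence the chosen move satisfies

$$
\frac{\Delta(a,\delta)}{\delta}\le\frac{\lambda\,[B(\lambda)-C]}{r}. \tag{4.3}
$$

In particular, the procedure can stop only in 1°. At that point $v>Y-R-\mu$, which is (4.1).

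Let $C'=C(A+a,v+\delta)$, and let $\lambda'=R/(r-\delta)$ be the next value of the parameter. Inequality (4.3) reads

$$
\varphi_a+\lambda C'\le\frac{r-\delta}{r}\,\lambda C+\frac{\delta}{r}\,\lambda B(\lambda).
$$

Multiplying by $\lambda'/\lambda=r/(r-\delta)\ge1$ and using $\varphi_a\ge0$, we obtain

$$
\varphi_a+\lambda'C'\le\lambda C+(\lambda'-\lambda)B(\lambda). \tag{4.4}
$$

Thus 3° and the following update of $\lambda$ together increase $\Phi$ by at most $(\lambda'-\lambda)B(\lambda)$. Step 2° does not increase $\Phi$, and initially $\Phi=0$.

If 3° is never executed, then $y=w$ and (4.2) is clear. Otherwise let $\lambda_0<\dots<\lambda_J$ be the values computed in 1°, and put $\kappa=\mu/R$. Every move starts with $r\ge R+\mu$ and has $\delta\le\mu$, so $r-\delta\ge R$. Together with the stopping rule, this gives

$$
\lambda_{j+1}\le(1+\kappa)\lambda_j,\qquad\frac1{1+\kappa}<\lambda_J\le1 .
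$$

Since $\lambda B(\lambda)$ is nondecreasing, $B(\lambda_j)\le(1+\kappa)B(\lambda)$ for all $\lambda\in[\lambda_j,\lambda_{j+1}]$. Summing (4.4), we find that at termination

$$
\varphi(A)+C(A,v)\le\frac{\Phi}{\lambda_J}\le(1+\kappa)^2\int_{\lambda_0}^1B(\lambda)\,d\lambda . \tag{4.5}
$$

The choice of $R$ compensates for the factor $(1+\kappa)^2$. Indeed, $\lambda_0=R/Y\in(\theta,1)$ and $B$ is nonincreasing, so

$$
\int_{\lambda_0}^1B\le\frac{1-\lambda_0}{1-\theta}\int_\theta^1B=\Big(1-\frac{2\mu}{\theta Y}\Big)\int_\theta^1B\le(1-2\kappa)\int_\theta^1B,
$$

where the last step uses $R\ge\theta Y$. Finally, $(1+\kappa)^2(1-2\kappa)=1-3\kappa^2-2\kappa^3\le1$. Now (4.2) follows from (4.5) and Lemma 2.3. □

### 4.2. Algorithm for (P)

Two difficulties remain: the loss proportional to $\mu$ in (4.1), and the pseudo-polynomial running time. We handle the first by guessing the largest productions. This gains slightly more than is needed, and the surplus pays for measuring the flow in large lots.

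For an integer $q\ge1$, let $I_q$ be the instance with capacities $\lfloor u_e/q\rfloor$, arc costs $qc_e$, and production functions $t\mapsto f_i(qt)$. Multiplying a plan of $I_q$ and its flow by $q$ gives a plan and a flow of the original instance with the same total cost.

The algorithm receives a number $\beta\ge1$ and may spend $\beta b$. Problem (P) itself is the case $\beta=1$.

**Algorithm C.**

*Step 0.* Let $K=\lceil2/\theta^2\rceil$ and $N=\lceil2k(m+k)/\theta\rceil$.

*Step 1.* For each power of two $q$ with $1\le q\le mU$, and each plan $w$ of $I_q$ with $|w|\le N$ and at most $K$ nonzero components, list the following candidates:

(i) the plan $w$;

(ii) the plans yielded by Procedure B$(w,Y,\mu)$ on $I_q$, for all integers $1\le\mu\le Y\le N$.

*Step 2.* Among the candidates $y$ whose cost in their instance $I_q$ is at most $\beta b$, choose one maximizing $q|y|$. Output $qy$. □

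**Theorem 4.2.** *Let $0<\theta<1$ and $\beta\ge1$, and suppose that $\gamma_{f_i}(\theta)\le\beta$ for every factory $i$. Then Algorithm C outputs a plan with flow value at least $(1-\theta)v^*$ and cost at most $\beta b$. It solves $((k+m)/\theta)^{O(1/\theta^2)}\log(2mU)$ minimum cost flow problems, and runs in polynomial time for fixed $\theta$.*

Proof: For each $q$ there are at most $(kN+1)^K$ vectors $w$ and $N^2$ pairs $(Y,\mu)$. Each call of Procedure B solves $O(k^2N^3)$ flow problems with $O(m+kN)$ arcs. This proves the bound on the running time.

We next show that, for one of the values $q$, the instance $I_q$ has a plan $\bar y$ of cost at most $b$ with

$$
|\bar y|\le N,\qquad q|\bar y|\ge(1-\theta/k)\,v^* . \tag{4.6}
$$

If $v^*\le N$, take $q=1$ and an optimal plan. Otherwise let $q$ be the least power of two with $qN\ge v^*$. Then $q<2v^*/N\le mU$. Decompose an optimal flow of (P) into cycles and at most $m+k$ paths from factories to $n$. Discard the cycles, divide each path flow by $q$, and round down. The resulting flow is integral and feasible in $I_q$, and its total cost is at most $b$. In the original units, the loss in value is at most $(m+k)q\le\theta v^*/k$. This proves (4.6).

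If $\bar y$ has at most $K$ nonzero components, it is a candidate and we are done. Otherwise let $w$ retain the $K$ largest components of $\bar y$, and put

$$
d=\bar y-w,\qquad Y=|d|,\qquad\mu=\max_id_i .
$$

Let $y$ be the candidate yielded by Procedure B$(w,Y,\mu)$. For the rest of the proof, $f_i$, $g$ and $h$ refer to $I_q$. This rescaling does not change $\gamma_{f_i}$.

The vectors $w$ and $d$ have disjoint supports. By (4.2) and (2.1),

$$
\begin{aligned}
h(y)&\le h(w)+(1-\theta)[\,g(\bar y)-g(w)\,]+\beta\sum_if_i(d_i)\\
&\le h(w)+\beta\,[\,h(\bar y)-h(w)\,]\le\beta b .
\end{aligned}
$$

The choice of $w$ gives $\mu\le|w|/K\le\theta^2|w|/2$ and $|w|\ge K|\bar y|/k$. Hence (4.1) implies

$$
\begin{aligned}
|y|&\ge(1-\theta)|\bar y|+\theta|w|-\frac{(2-\theta)\theta}{2}|w|\\
&=(1-\theta)|\bar y|+\frac{\theta^2}{2}|w|\ \ge\ \Big(1-\theta+\frac1k\Big)|\bar y| .
\end{aligned}
$$

Combining this with (4.6), we conclude that

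$$
q|y|\ge\Big(1-\theta+\frac\theta k\Big)\Big(1-\frac\theta k\Big)v^*=\Big(1-\theta+\frac{\theta^2(k-1)}{k^2}\Big)v^*\ge(1-\theta)v^* .\qquad\square
$$

Theorem 4.2 does not require the $f_i$ to be copies of one function. By Lemma 2.1, the choice $\theta=1/e$ and $\beta=1$ is valid for all production functions.

## 5. Optimality of the Ratios

### 5.1. A lower bound for every production function

We use the following result of Feige, Lovász and Tetali [6], which builds on [5]. See also the proof of Theorem 3 in [2].

**Proposition 5.1.** *Let $\Gamma$, $\eta$ and $p_0$ be positive constants, with $\Gamma\ge1$ and $\eta$ sufficiently small. Given a set of $M$ elements, an integer $p\ge p_0$, and subsets $S_1,\dots,S_k$ with $M/p$ elements each, it is NP-hard to distinguish the following cases:*

(a) *some $p$ of the subsets partition the set;*

(b) *for every $j\le\Gamma p$, any $j$ of the subsets cover at most $\big(1-(1-1/p)^j+\eta\big)M$ elements.*

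**Theorem 5.2.** *Fix a production function $f$ and constants $0\le\theta<1$ and $0<\beta<\gamma_f(\theta)$. Given an instance of (P) whose network has maximum flow value $M$, it is NP-hard to distinguish the following cases:*

(a) *some plan has $|y|=M$ and $h(y)\le b$;*

(b) *every plan with $|y|\ge(1-\theta)M$ has $h(y)>\beta b$.*

*This holds even if all capacities are one, all arc costs are zero, and all factories have the same cost $f(\sigma t)$, with $\sigma$ and $b$ rational.*

Proof: We first choose constants depending only on $f$, $\theta$ and $\beta$. Take $\tau>0$ such that $\psi(\lambda)=f(\lambda\tau)$ satisfies $\int_\theta^1\psi(\lambda)\lambda^{-1}d\lambda>\beta\psi(1)$. Increasing $\theta$ slightly preserves this inequality and strengthens (b), so we may assume $\theta>0$. By continuity we may also take $\tau$ rational.

Let $\hat\psi$ be the piecewise linear interpolant of $\psi$ at points $0<\xi_1=\theta<\dots<\xi_J=1$. Since $\psi$ is concave and nondecreasing, on $[0,1]$ we have

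$$
\psi(\lambda)\ge\hat\psi(\lambda)=\sum_{l=1}^J\omega_l\min\{\lambda,\xi_l\}\qquad\text{with all }\omega_l\ge0 .
$$

Choose the points finely enough, a rational $b_0\ge\psi(1)$ close enough to $\psi(1)$, and $\eta>0$ small enough, that

$$
\int_\theta^1\frac{\hat\psi(\lambda)}{\lambda}\,d\lambda-2\eta\sum_l\omega_l>\beta b_0 . \tag{5.1}
$$

Apply Proposition 5.1 with $\Gamma=1/\theta$ and $p_0=\Gamma/\eta$. We may assume that every element lies in some subset, since otherwise case (a) visibly fails. For $j\le\Gamma p$, we have $e^{-j/p}-(1-1/p)^j\le j/(2p^2)\le\eta$. So in case (b), any $j\le\Gamma p$ subsets cover at most $(1-e^{-j/p}+2\eta)M$ elements.

Create a factory for each subset and a node for each element. Join each factory to the elements of its subset, and each element to the demand node. All arcs have capacity one and cost zero. Let $f_i(t)=f(\tau pt/M)$ and $b=pb_0$.

In case (a), the partition delivers $M$ units at cost $p\psi(1)\le b$.

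In case (b), take a plan with $|y|\ge(1-\theta)M$, and put $z_i=py_i/M$. Then $0\le z_i\le1$ and $(1-\theta)p\le\sum_iz_i\le p$. Fix $\xi\in[\theta,1]$, and let $j$ be the number of factories with $z_i>\xi$. We have $j\le p/\theta=\Gamma p$. These factories cannot ship more units than their subsets cover, so

$$
\sum_i\max\{z_i-\xi,0\}\le p\big(1-e^{-j/p}-\xi j/p+2\eta\big)\le p\,(1-\xi+\xi\ln\xi+2\eta).
$$

The last step maximizes $1-e^{-t}-\xi t$ over $t\ge0$. Subtracting from $\sum_iz_i\ge(1-\theta)p$ gives

$$
\sum_i\min\{z_i,\xi\}\ge p\,(\xi-\theta-\xi\ln\xi-2\eta)=p\left(\int_\theta^1\frac{\min\{\lambda,\xi\}}{\lambda}\,d\lambda-2\eta\right).
$$

Set $\xi=\xi_l$, multiply by $\omega_l$, and sum over $l$. By (5.1),

$$
h(y)=\sum_i\psi(z_i)\ge\sum_i\hat\psi(z_i)>\beta pb_0=\beta b .\qquad\square
$$

### 5.2. The thresholds

The upper and lower bounds now combine into the main result.

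**Theorem 5.3.** *Fix a nonlinear production function $f$. Consider the instances, with any number of factories, in which every $f_i$ is a rescaled copy of $f$.*

(i) *A feasible solution of (P) with value at least $\rho(f)v^*$ can be found in polynomial time. Attaining any larger constant ratio is NP-hard.*

(ii) *Let $0<\theta<1$ and $\beta\ge1$ be constants. A plan with $|y|\ge(1-\theta)v^*$ and $h(y)\le\beta b$ can be found in polynomial time if $\beta\ge\gamma_f(\theta)$. Finding one is NP-hard if $\beta<\gamma_f(\theta)$.*

(iii) *If $\gamma_f(0)<\infty$, then $(\mathrm Q(v))$ can be approximated within $(1+\varepsilon)\gamma_f(0)$ in time polynomial in the input size and $1/\varepsilon$. Whether or not $\gamma_f(0)$ is finite, approximation within any constant smaller than $\gamma_f(0)$ is NP-hard.*

Proof: The algorithm in (ii) is given by Theorem 4.2. For the lower bound, note that $v^*=M$ in case (a) of Theorem 5.2. An algorithm as in (ii) would therefore deliver at least $(1-\theta)M$ units in case (a), and fewer in case (b).

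For (i), apply Theorem 4.2 with $\beta=1$ and $\theta=\theta_f$, which is positive by Lemma 2.1. A larger ratio has the form $1-\theta$ with $0\le\theta<\theta_f$. Then $\gamma_f(\theta)>1$, and Theorem 5.2 applies with $\beta=1$.

For (iii), use Theorem 3.1 together with $\gamma_f(0)\ge1$, and Theorem 5.2 with $\theta=0$ and $v=M$. □

### 5.3. Examples

For $f(t)=t^\alpha$ with $0<\alpha<1$, definition (2.1) gives

$$
\gamma_f(\theta)=\frac{1-\theta^\alpha}{\alpha},\qquad\rho(f)=1-(1-\alpha)^{1/\alpha}.
$$

For a positive set-up cost plus a linear cost, letting $\tau\to0$ gives $\gamma_f(\theta)=\ln(1/\theta)$. The same value is obtained for $\ln(1+t)$ by letting $\tau\to\infty$.

| Production function | Threshold for (P) | Threshold for $(\mathrm Q(v))$ |
|---|---|---|
| $t^{0.8}$ | $0.866\ldots$ | $5/4$ |
| $t^{0.6}$ | $0.782\ldots$ | $5/3$ |
| $t^{1/2}$ | $3/4$ | $2$ |
| $\ln(1+t)$ | $1-1/e$ | no constant |
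| set-up plus linear | $1-1/e$ | no constant |

The algorithmic guarantees for $t^\alpha$ remain valid whenever $f_i(\lambda t)\le\lambda^\alpha f_i(t)$ for all $i$, $t\ge 0$ and $\lambda\in(0,1]$. In particular, the factories may have different exponents in $[\alpha,1]$.

## 6. The Problem with a Nonseparable Cost

Following [12], let us finally replace $\sum_if_i(y_i)$ in (P) by a concave, coordinatewise nondecreasing function $f:\mathbf R_+^k\to\mathbf R_+$ with $f(0)=0$. It is given by a value oracle, and $k\ge2$. The lower bound below uses the familiar device of hiding a random set from the oracle queries; see [16].

**Theorem 6.1.** *The nonseparable problem admits the ratio $(\log_2k)/(4k)$ in polynomial time. A deterministic algorithm making at most $T\ge1$ evaluations cannot guarantee a ratio above $2\lceil8\ln(32T)\rceil/k$, even on a network with $k$ unit arcs. Hence the best ratio of deterministic polynomial-time oracle algorithms is $\Theta((\log k)/k)$.*

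Proof: For the algorithm, let $r=\lceil\log_2k\rceil$, and divide the factories into at most $2k/r$ groups of size at most $r$. For each group and each power of two $q\le mU$, test all vectors $qz$ such that $z\in\mathbf Z_+^k$ is supported on the group and $|z|\le4r$. There are at most $\binom{5r}{r}=O(k^5)$ such $z$. Output the best feasible vector.

In an optimal plan, some group produces $v'\ge rv^*/(2k)$ units. Let $q$ be the least power of two, $q\ge1$, with $v'\le4rq$. Round the productions of this group down to multiples of $q$, and set all others to zero. The result is feasible by monotonicity, and it is tested. Nothing is lost in rounding if $q=1$, and at most $rq<v'/2$ is lost otherwise. This proves the first assertion.

For the lower bound, now let $r=\lceil8\ln(32T)\rceil$. We may assume $r<k$. Join each factory to the demand node by an arc of capacity one and cost zero, and let $b=0$. For a set $S$ of factories, define

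$$
f^0(y)=\min_{|J|=r}\sum_{i\notin J}y_i,\qquad f^S(y)=\min\Big\{f^0(y),\ 4\sum_{i\notin S}y_i\Big\}.
$$

Both functions are concave and nondecreasing. The optimal value is $r$ under $f^0$, and at least $|S|$ under $f^S$.

Put each factory in $S$ independently with probability $1/2$. Fix a query $y$, and number the factories so that $y_1\ge\dots\ge y_k$, with $y_{k+1}=0$. Let $X_j=|\{1,\dots,j\}\setminus S|$. Then

$$
f^0(y)=\sum_{j>r}(j-r)(y_j-y_{j+1}),\qquad\sum_{i\notin S}y_i=\sum_jX_j(y_j-y_{j+1}).
$$

Thus $f^S(y)\ne f^0(y)$ requires $X_j<j/4$ for some $j>r$. By Hoeffding's inequality, this has probability at most

$$
\sum_{j>r}e^{-j/8}\le8e^{-r/8}\le\frac1{4T}.
$$

Run the algorithm on $f^0$. With probability at least $3/4$, the function $f^S$ agrees with $f^0$ at all its queries. With probability at least $1/2$, we have $|S|\ge k/2$. Some $S$ has both properties. On that $f^S$ the algorithm delivers at most $r$ units, while the optimal value is at least $k/2$. □

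## 7. Conclusion

For separable concave production costs of a given shape, the integral (2.1) of the average cost determines the approximation thresholds of the budget problem and the production-transportation problem. It also determines the trade-off between lost flow and excess spending. The algorithms need only minimum cost flow computations. The lower bounds already hold for identical factories with free transportation, so general capacities, arc costs and differences in scale among the factories do not change the thresholds.

Algorithm C is a complexity result rather than a practical method, since it enumerates $K=32$ factories for square-root costs. When every factory makes only a small part of the total, Lemma 4.1 shows that Procedure B with $w=0$ already comes close to the threshold. We do not know whether $\rho(f)$ can be attained with a running-time exponent independent of $f$. It also remains to identify the nonseparable costs that admit a constant ratio.

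## References

[1] Ahuja, R.K., T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms and Applications*, Prentice Hall (1993).

[2] Cardinal, J. and C. Dumeunier, "Set covering problems with general objective functions", arXiv:0802.2184 (2008).

[3] Cardinal, J., S. Fiorini and G. Joret, "Tight results on minimum entropy set cover", *Algorithmica* **51** (2008), 49–60.

[4] Cohen, R. and L. Katzir, "The generalized maximum coverage problem", *Information Processing Letters* **108** (2008), 15–22.

[5] Feige, U., "A threshold of ln n for approximating set cover", *Journal of the ACM* **45** (1998), 634–652.

[6] Feige, U., L. Lovász and P. Tetali, "Approximating min sum set cover", *Algorithmica* **40** (2004), 219–234.

[7] Feldman, M., "Guess free maximization of submodular and linear sums", arXiv:1810.03813 (2018).

[8] Guha, S. and S. Khuller, "Greedy strikes back: improved facility location algorithms", *Journal of Algorithms* **31** (1999), 228–248.

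[9] Hajiaghayi, M., M. Mahdian and V. Mirrokni, "Metric facility location at the approximation threshold", arXiv:2611.35229 (2026).

[10] Khuller, S., A. Moss and J. Naor, "The budgeted maximum coverage problem", *Information Processing Letters* **70** (1999), 39–45.

[11] Korupolu, M.R., C.G. Plaxton and R. Rajaraman, "Analysis of a local search heuristic for facility location problems", *Journal of Algorithms* **37** (2000), 146–188.

[12] Kuno, T., "A parametric approach for maximum flow problems with an additional reverse convex constraint", Technical Report ISE-TR-95-128, University of Tsukuba (1995).

[13] Magnanti, T.L. and D. Stratila, "Separable concave optimization approximately equals piecewise-linear optimization", arXiv:1201.3148 (2012).

[14] Mahdian, M., Y. Ye and J. Zhang, "Approximation algorithms for metric facility location problems", *SIAM Journal on Computing* **36** (2006), 411–432.

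[15] Sviridenko, M., "A note on maximizing a submodular set function subject to a knapsack constraint", *Operations Research Letters* **32** (2004), 41–43.

[16] Svitkina, Z. and L. Fleischer, "Submodular approximation: sampling-based algorithms and lower bounds", *SIAM Journal on Computing* **40** (2011), 1715–1737.

[17] Tuy, H., S. Ghannadan, A. Migdalas and P. Värbrand, "The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs", *Journal of Global Optimization* **6** (1995), 135–151.
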